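# One Death Too Many: The Cox-Polya-Gamma Posterior on Fine Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cox-Polya-Gamma (Cox-PG) algorithm represents the log cumulative hazard of a Cox model by a monotone linear spline on $J$ partitions. We ask what its posterior converges to as the partitions are refined. Under the flat prior on the slopes, every partition acts as a phantom subject who dies at its right end. We prove this in a finite-sample inequality and identify the resulting limit, allowing for covariates and censoring. When $J$ is proportional to the number of deaths, the posterior is inconsistent at every true distribution satisfying mild conditions. Without censoring or covariate effects, the limit is a gamma quantile transform of the true distribution function. With one death per partition it is the $\chi^2_1$ transform: survival at the true median is reported as 0.63, and 95% intervals for null coefficients cover 83% of the time. For nonzero coefficients we compute the bias and show that the Bernstein–von Mises theorem breaks down when $J$ reaches order $\sqrt N$. Subtracting one from each death count in the beta step of the sampler restores consistency and valid inference for the coefficients, up to one knot per death.

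## 1 Introduction

Splines for the log cumulative hazard are a standard way to fit the proportional hazards (PH) model of Cox (1972) by full likelihood (Royston and Parmar, 2002; Hothorn et al., 2018). Ren, Morris and Barnett (2024) made this approach convenient for Bayesian multilevel modeling. Their spline is linear between quantiles of the death times, so the hazard contributes one beta kernel per partition. Polya-gamma augmentation then leaves a truncated Gaussian update. They present a larger $J$ as a way to gain accuracy and improve mixing, at a computational price. They also compare the local slopes with the increments behind the Kaplan-Meier (KM) estimator and the partial likelihood. This suggests that the finest partition, with a knot at every death, should reproduce those classical procedures. We show that it does not, and we determine what it produces instead.

The existing theory concerns other priors. Kalbfleisch (1978) and Sinha et al. (2003) obtained the partial likelihood from a diffuse gamma process. For cumulative hazards with independent increments, Kim and Lee (2001) showed that the prior on small jumps can destroy consistency, and Kim (2006) proved a Bernstein–von Mises (BvM) theorem for Cox regression. Castillo (2012), Castillo and van der Pas (2021) and Ning and Castillo (2024) treat Gaussian, histogram and wavelet priors on the hazard rate, the last two kinds with polynomially fewer terms than subjects. In ordinal models for continuous outcomes, James et al. (2021) used simulations to study priors that weaken as the number of categories grows. Recent alternatives to Cox-PG work directly with partial or composite likelihoods (Tamano and Tomo, 2025; Ohigashi et al., 2026).

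The Cox-PG prior is placed on increments of the *logarithm* of the cumulative hazard. The hazard increments are therefore dependent, there is no conjugacy, and the number of parameters may be of the order of the sample size. To our knowledge, no limit theory was available for this posterior. Our main tool is an exact integration by parts formula. It is an infinitesimal form of the change of variables used by Castillo (2012), and it needs no preliminary contraction rate.

Section 2 describes the posterior and Section 3 states the results. Section 4 gives the corrected sampler, Section 5 works out the KM example, and Section 6 discusses the scope. All proofs are in the supplement.

## 2 Method: the Cox-PG posterior with $J$ partitions

Subject $i\le N$ has study time $t_i>0$, death indicator $y_i$ and covariates $x_i\in\mathbb R^P$ with $|x_i|\le x_{\max}$. There are $D$ deaths, at distinct times. For $1\le J\le D-1$, let $s_j$ be the death time of rank $1+\lfloor j(D-1)/J\rfloor$, for $j=0,\dots,J$. Partition $I_j=[s_{j-1},s_j)$, with the last one closed, contains $n_j$ deaths. With $\bar n=\max_j n_j$ we have
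$$\bar n\ge2,\qquad n_j\ge \bar n/3,\qquad D/J\le\bar n\le 3D/J .$$

The log cumulative hazard $\alpha=\log\Lambda$ is continuous, has slope $u_j>0$ on $I_j$, and is constant on either side of $[s_0,s_J]$. Put $w_i=e^{x_i^\top\beta}$ and $\lambda_i=w_i\Lambda(t_i)$. We use a flat prior on the intercept, a fixed Gaussian prior $\pi$ on $\beta$, and the prior $\prod_j u_j^{c-1}$ on the slopes, where $0\le c\le1$. The posterior density is proportional to
$$\pi(\beta)\prod_{j=1}^J u_j^{\,n_j+c-1}\prod_{i=1}^N\lambda_i^{y_i}e^{-\lambda_i}.\tag{1}$$
For $c=1$ this is the target of the Metropolis-corrected Cox-PG algorithm with flat priors on the baseline hazard. The density is log-concave. It is integrable because the deaths at $s_0$ and $s_J$ give exponential tails to $\alpha(s_0)$ and $\alpha(s_J)$. We write $\mathcal L(\beta)$ for the likelihood with $\alpha$ integrated out, and $E_\beta$ for posterior expectation given $\beta$.

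### 2.1 Partitions as phantom subjects

Let $\Lambda_j=\Lambda(s_j)$, $h_0=\Lambda_0$ and $h_j=\Lambda_j-\Lambda_{j-1}$. In the coordinates $\log h_j$, the prior is approximately $\prod_j(h_j/\Lambda_j)^c$. Up to a constant, $h_j/\Lambda_j$ is the likelihood of a subject who dies at $s_j$ and has relative risk $1/\Lambda_j$. The flat prior thus adds one phantom subject per partition, and the early phantoms have very high risk. The theorems below make this heuristic precise.

Define
$$S(t)=\sum_{t_i\ge t}w_i,\qquad \bar x(t)=\frac1{S(t)}\sum_{t_i\ge t}w_ix_i,\qquad U(\beta)=\sum_i y_i\{x_i-\bar x(t_i)\},$$
so that $U$ is the partial likelihood score. Set $S_0=S(0)$ and, for $j\ge1$,
$$S_j=S(s_j),\qquad \gamma_j=(S_{j-1}-S_j)/S_j,\qquad\gamma=\sum_j\gamma_j .$$

## 3 Theoretical results: limits under refinement

The first result requires no model for the data.

**Theorem 1.** *Let $g_0=\bar x(0)$, $g_j=\bar x(s_j)$ and $V_j=\Lambda_j^{-1}\sum_{k\le j}g_kh_k$. For every data set as above, every $J$ and every $\beta$,*
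$$\Big|\nabla\log\mathcal L(\beta)-U(\beta)-c\,E_\beta\sum_{j=1}^J(V_j-g_j)\Big|\le 22\,x_{\max}\,\bar n\,\gamma .$$

The sum is the contribution of the phantoms and is typically of order $J$. For bounded $\beta$ we have $\gamma=O(1)$ whenever a fixed fraction of subjects is still at risk at the last death. In that case, with $c=0$ and a knot at every death, the two scores differ by $O(1)$.

For the limits, the data are independent copies of $(T,Y,x)$, and $\mathbb E$ is expectation under their law. Let $H(t)=\mathbb P(T\le t,Y=1)$ and $\tau=\sup\{t:\mathbb P(T\ge t)>0\}$. The number $J$ may depend on $D$, in which case limits involving $J$ are assumed to hold almost surely.

**(C1)** The covariates are bounded with nonsingular covariance $\Sigma$, or absent. Given $x$, the death time has cumulative hazard $\Lambda_*(t)e^{x^\top\beta_*}$, where $\Lambda_*$ increases strictly and continuously from $0$ to $\infty$. The censoring time lies in $(0,\infty]$ and is independent of the death time given $x$.

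**(C2)** We have $\tau<\infty$ and $\mathbb P(T=\tau)>0$. On $[0,\tau]$, $\Lambda_*$ has a positive Lipschitz derivative, and the conditional probability that the censoring time is at least $t$ is Lipschitz in $t$, uniformly in $x$.

**Theorem 2.** *Assume (C1), $J\to\infty$ and $J/D\to r$. If $r=0$, assume also that $\mathbb P(T=\tau)>0$. Put $\rho=cr$. The equations*
$$H(t)=\mathbb E\{e^{x^\top\beta}\Lambda(T\wedge t)\}+\rho\,\Lambda(t)\int_t^\tau\frac{dH}{\Lambda}\qquad(0<t<\tau),\tag{2}$$
$$\mathbb E\big[x\{Y-e^{x^\top\beta}\Lambda(T)\}\big]=0\tag{3}$$
*have exactly one solution $(\beta_\rho,\Lambda_\rho)$ with $\Lambda$ positive, continuous and nondecreasing and $\int|\log\Lambda|\,dH<\infty$. Almost surely, the posterior concentrates at this solution, with $\Lambda$ converging locally uniformly on $(0,\tau)$. Moreover:*

1. *If $\rho=0$, the solution is $(\beta_*,\Lambda_*)$.*
2. *If $\rho>0$, then $\Lambda_\rho(t)/\Lambda_*(t)\to0$ as $t\downarrow0$. In particular, the posterior is inconsistent.*
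3. *If $\rho>0$, $\beta_*\ne0$ and censoring is independent of $x$, then $\beta_\rho\ne\beta_*$. With a single covariate, $\beta_\rho/\beta_*>1$.*
4. *If there is no censoring and $\beta_*=0$, then $\beta_\rho=0$ and*
$$\Lambda_\rho(t)=F_\rho^{-1}\{F(t)\}.$$
*Here $F$ is the true distribution function, and $F_\rho$ is the gamma distribution function with shape and rate $1/(1+\rho)$.*

The bias matters for inference well before it causes inconsistency. Define
$$\sigma(t,\beta)=\mathbb E\{e^{x^\top\beta}\mathbb I(T\ge t)\},\qquad e(t,\beta)=\mathbb E\{xe^{x^\top\beta}\mathbb I(T\ge t)\}/\sigma(t,\beta),$$
and write $e(t)=e(t,\beta_*)$. Let
$$\bar e(t)=\frac1{\Lambda_*(t)}\int_0^t e\,d\Lambda_*,\qquad b=\frac1{H(\tau)}\int_0^\tau(\bar e-e)\,dH .$$
Denote the maximum partial likelihood estimator by $\hat\beta$ and its limiting information per subject by $\mathcal I$.

**Theorem 3.** *Assume (C1), (C2), $J^2/(\sqrt N\log N)\to\infty$ and $cJ/N\to0$. For every $K$, uniformly over $|\beta-\beta_*|\le K/\sqrt N$,*
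$$\nabla\log\mathcal L(\beta)=U(\beta)+cJ\{b+o_P(1)\}+o_P(\sqrt N).\tag{4}$$
*If $cJ/\sqrt N\to\kappa<\infty$, the posterior of $\sqrt N(\beta-\hat\beta)$ converges in total variation, in probability, to $\mathrm N(\kappa\mathcal I^{-1}b,\ \mathcal I^{-1})$. If $cJ/\sqrt N\to\infty$ and $b\neq0$, the posterior mass of each of these balls tends to zero in probability. If $\beta_*\ne0$ and censoring is independent of $x$, then $\beta_*^\top b>0$.*

Suppose that $\beta_*\ne0$ and censoring is independent of $x$. Among sequences with $J^2\gg\sqrt N\log N$, Theorems 2 and 3 show that the flat prior satisfies the BvM theorem for $\beta$ **if and only if $J=o(\sqrt N)$**. The prior with $c=0$ satisfies it for all these sequences, including $J=D-1$.

When $\beta_*=0$, a fine partition can leave the coefficients consistent and still invalidate their intervals.

**Theorem 4.** *Assume (C1), no censoring, $\beta_*=0$ and $J/N\to r>0$, and put $\rho=cr$. The posterior of $\sqrt N\beta$ is within $o_P(1)$ in total variation of $\mathrm N(\Sigma^{-1}W_N,\Sigma^{-1})$, where $W_N$ converges in law to $\mathrm N\{0,(1+\rho)\Sigma\}$. The coverage of the equal-tailed 95% interval for each coefficient therefore tends to $2\Phi(1.96/\sqrt{1+\rho})-1$.*

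## 4 Removing the bias in the beta step

Cox-PG draws a lower bound $v_j$ for each slope, with $v_j/u_j\sim\mathrm{Beta}(n_j,1)$. This step rests on the identity $u^k=\int_0^u kv^{k-1}dv$. To sample (1) with $c=0$, replace it by
$$v_j/u_j\sim\mathrm{Beta}(n_j-1,\,1),\qquad\text{with } v_j=0\text{ when }n_j=1 .$$
The other conditional distributions keep their form. The Metropolis acceptance probability is also unchanged, since the prior cancels from it.

The prior $\prod_j du_j/u_j$ is the analog, for log cumulative hazard slopes, of the diffuse gamma prior of Kalbfleisch (1978). By Theorem 2, it is the only member of the family (1) that remains consistent when the number of deaths per partition is bounded.

## 5 Illustrative example: KM curve

Take uncensored data without covariates, the flat prior, and a knot at every death. Then $\rho=1$, and $F_\rho$ is the $\chi^2_1$ distribution function. For every true $F$ allowed by (C1), the posterior survival curve converges to
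$$\exp\Big[-\Big\{\Phi^{-1}\Big(\frac{1+F(t)}2\Big)\Big\}^2\Big].$$

| True survival, and KM limit | 0.90 | 0.75 | 0.50 | 0.25 | 0.10 |
|---|---|---|---|---|---|
| Cox-PG limit, $c=1$ | 0.98 | 0.90 | 0.63 | 0.27 | 0.07 |
| Cox-PG limit, $c=0$ | 0.90 | 0.75 | 0.50 | 0.25 | 0.10 |

If an irrelevant covariate is added, Theorem 4 shows that its 95% interval under the flat prior excludes zero with limiting probability 0.17.

## 6 Discussion

The number of partitions in Cox-PG is limited by statistical validity as well as by computation. For weak effects and covariate-independent censoring, expanding $b$ to first order in $\beta_*$ gives a relative inflation of about $(J/2D)\,\mathbb E\{\Lambda_*(T)\mid Y=1\}$. This suggests that the effect is small at the default $J=5$ with hundreds of deaths. It grows as the spline is refined, and the change in Section 4 removes it at no extra cost.

Our results concern the Metropolis-corrected target without random effects. They cover the flat slope prior with which Ren et al. (2024) derive their sampler. They do not cover the proper Gaussian prior of variance $10^6$ that replaces it in their software. The upper threshold $\sqrt N$ is sharp, but we do not claim this for the lower bound on $J$ in Theorem 3.

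## Supplement

### Appendix: Proofs

We begin with two definitions and three lemmas. The constant $C$ may change from line to line.

**Definition 1.** Let $I_0=\{0\}$ and $n_0=0$, and regard $d\Lambda$ as a measure with an atom $h_0$ at $0$. Let $\mathcal N$ count the deaths, and put $dM=d\mathcal N-S\,d\Lambda$. For $j\ge1$ let
$$\Delta_j=\log\frac{\Lambda_j}{\Lambda_{j-1}},\qquad p_j=\frac{h_j}{\Lambda_j}=1-e^{-\Delta_j},\qquad \mu_j=\frac1{p_j}-\frac1{\Delta_j},$$
and let $\theta(t)=(t-s_{j-1})/(s_j-s_{j-1})$ on $I_j$. Finally, put
$$B_j=h_jS_j,\qquad\Gamma=\sum_{j\ge1}\gamma_jB_j,\qquad A=\sum_{j\ge0}|n_j-B_j| .$$

Three facts follow directly.

- We have $\sum_i\lambda_i=\int S\,d\Lambda$. Because the intercept has a flat prior, this sum has the $\mathrm{Gamma}(D,1)$ law given $\beta$.
- For $j\geq1$ we have $0\le\int_{I_j}(S-S_j)\,d\Lambda\le\gamma_jB_j$.
- On $I_j$, the probability measure $d\Lambda/h_j$ has density proportional to $e^{\theta\Delta_j}$ with respect to $d\theta$. Its mean is $\mu_j$ and its density is at least $1-p_j$. It is therefore within $p_j$ of $d\theta$ in total variation, and $|\mu_j-1/2|\le p_j$.

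**Definition 2.** Let $L$ be the log posterior density of $\xi=(\log h_0,\dots,\log h_J)\in\mathbb R^{J+1}$ given $\beta$. Identify $g\in\mathbb R^{J+1}$ with the function equal to $g_j$ on $I_j$. Put $\partial_g=\sum_jg_j\,\partial/\partial\xi_j$ and $\mathrm{TV}(g)=\sum_j|g_j-g_{j-1}|$, and let
$$V_j=\frac1{\Lambda_j}\sum_{k\le j}g_kh_k,\qquad Z(g)=\sum_{j\ge0}g_j(n_j-B_j)+c\sum_{j\ge1}(g_j-V_j).$$

**Lemma 1.** *Let $d_j=V_j-V_{j-1}$. Then $d_j=p_j(g_j-V_{j-1})$ and $\sum_{j\le k}|d_j|\le\sum_{j\le k}|g_j-g_{j-1}|$. Furthermore,*
$$\partial_gL=\int g\,dM+c\sum_{j\ge1}(g_j-V_j)+\sum_{j\ge1}d_jR_j,\tag{5}$$
*where*
$$R_j=\int_{I_j}(\theta-\mu_j)\,dM-(1-c)(1-\mu_j),\qquad -(n_j+1)\le R_j\le n_j+\int_{I_j}(S-S_j)\,d\Lambda .$$
*In particular,*
$$|\partial_gL-Z(g)|\le3\|g\|_\infty\Gamma+2\bar n\sum_j|d_j| .\tag{6}$$

*Proof of Lemma 1.* The recursion $V_j=(1-p_j)V_{j-1}+p_jg_j$ gives the formula for $d_j$. It also gives
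$$|d_j|+|g_j-V_j|=|g_j-V_{j-1}|\le|g_j-g_{j-1}|+|g_{j-1}-V_{j-1}|,$$
which telescopes because $V_0=g_0$.

The map from $\xi$ to $(\log\Lambda_j)_j$ is triangular with Jacobian $\prod_jp_j$. Hence $L$ is the log likelihood plus $\sum_j\{(c-1)\log\Delta_j+\log p_j\}$, up to a constant.

Since $\partial_g\log\Lambda_j=V_j$, the log hazard at $t\in I_j$ has derivative
$$d_j/\Delta_j+V_{j-1}+\theta d_j=g_j+d_j(\theta-\mu_j).$$
The logarithm of the atom has derivative $g_0$. The derivative of the log likelihood is the integral of this function against $dM$. For the remaining terms,
$$\partial_g\log p_j=g_j-V_j,\qquad\partial_g\log\Delta_j=d_j/\Delta_j=g_j-V_j+d_j(1-\mu_j).$$
Adding these gives (5).

Because $\int_{I_j}(\theta-\mu_j)\,d\Lambda=0$, we have
$$-\int_{I_j}(\theta-\mu_j)S\,d\Lambda=\int_{I_j}(\mu_j-\theta)(S-S_j)\,d\Lambda .$$
This is at most $\int_{I_j}(S-S_j)\,d\Lambda$. It is nonnegative because $S$ decreases while $\theta$ increases. The bounds on $R_j$ follow, and so does (6), using $|d_j|\le2\|g\|_\infty$. ∎

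By (5), $|\partial_gL|\le C\|g\|_\infty(D+\sum_i\lambda_i)$, which is integrable. Thus, for bounded smooth $\phi$ with integrable derivative,
$$E_\beta(\phi\,\partial_gL)=-E_\beta(\partial_g\phi).\tag{7}$$

**Lemma 2.** *Given the data and $\beta$, the following hold with a universal $C$. Put $\ell=\log(2N)+x_{\max}|\beta|$.*

*(a) The $B_j$ can be coupled with independent $\mathrm{Gamma}(4\bar n,1)$ variables $G_j$ so that $B_j\le G_j$ for all $j$. In particular, $E_\beta\Gamma\le4\bar n\gamma$.*

*(b) If $\|g\|_\infty\le1$, then $E_\beta|Z(g)|\le C\{\sqrt D+\bar n\,\mathrm{TV}(g)+\bar n\gamma\}$.*

*(c) $E_\beta\sum_jp_j\le C\ell$.*

*(d) $E_\beta A\le C(J\sqrt{\bar n}+\bar n\ell+\bar n\gamma)$.*

*Proof of Lemma 2.* (a) Let $g$ be the $j$th unit vector. Then $V_k=0$ for $k<j$, and $V_k=h_j/\Lambda_k$ decreases for $k\ge j$. In (5), use the upper bound on $R_j$ when $j\ge1$, and the lower bound on $R_k$ for $k>j$. This gives
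$$\partial L/\partial\xi_j\le3\bar n+2-B_j\le4\bar n-B_j .$$
The right side is the log-density derivative of $\log G_j$, evaluated at $\log B_j$. Given the other coordinates, $B_j$ is therefore below $G_j$ in the likelihood ratio order. It remains stochastically below $G_j$ given only $B_0,\dots,B_{j-1}$, so the coupling can be built sequentially.

(b) The derivative $\partial_gV_j$ is the variance of $g$ under the weights $h_k/\Lambda_j$, $k\le j$. Hence $|\partial_gZ|\le\sum_i\lambda_i+J$. With $\phi=\tanh(Z/\sqrt D)$, identity (7) gives $E_\beta(\phi\,\partial_gL)\le2\sqrt D$. Now apply (6), part (a), and the inequality
$$|z|\le z\tanh(z/a)+a\qquad(a>0).\tag{8}$$

(c) Fix $j\ge2$, and condition on $\Lambda_j$ and on all $\Delta_k$ with $k\ne j$. Suppose $\Lambda_j\le1/(2S_0)$, so that $\sum_{t_i<s_j}\lambda_i\le1/2$. Increasing $\Delta_j$ lowers $\alpha$ at unit rate on $[0,s_{j-1}]$, which contains at least $1+(j-1)\bar n/3$ deaths. The conditional log density of $\Delta_j$ therefore has derivative at most
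$$(n_j+c-1)/\Delta_j-(j-1)\bar n/3 .$$
By comparison with a gamma law, its mean is at most $5/(j-1)$. Also, $p_j\le\min(1,\Delta_j)$ gives
$$\sum_jp_j\le2+\sum_{j\ge2}\Delta_j\,\mathbb I\{2S_0\Lambda_j\le1\}+\log(1+2S_0\Lambda_J).$$
Since $E_\beta\Lambda_J\le D/\min_iw_i$, Jensen's inequality finishes the proof.

(d) Put $\phi_j=\tanh\{(n_j-B_j)/\sqrt{\bar n}\}$. Summing (7) over the coordinate directions gives
$$E_\beta\sum_j\phi_j\,\partial L/\partial\xi_j\le D/\sqrt{\bar n}\le J\sqrt{\bar n}.$$
Evaluate (6) pointwise at $g=(\phi_j)_j$, where $|d_j|\le2p_j$. The sum on the left then differs from $\sum_j\phi_j(n_j-B_j)$ by at most $2J+3\Gamma+4\bar n\sum_jp_j$. Apply (8), (a) and (c). ∎

**Lemma 3.** *Let $f_N$ be the log posterior density of $z=\sqrt N(\beta-\beta_*)$. Suppose that $f_N(z)-f_N(0)=z^\top W_N-z^\top\Omega z/2+o_P(1)$ for each $z$, where $W_N=O_P(1)$ and $\Omega$ is positive definite. Then the posterior of $z$ is within $o_P(1)$ of $\mathrm N(\Omega^{-1}W_N,\Omega^{-1})$ in total variation.*

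*Proof of Lemma 3.* Marginals of log-concave densities are log-concave (Prékopa, 1973), so $f_N$ is concave. Pointwise convergence in probability of concave functions is locally uniform (Andersen and Gill, 1982, Theorem II.1). We apply this to $f_N(z)-f_N(0)-z^\top W_N$. Concavity then supplies an exponential envelope outside a large ball, with probability arbitrarily close to one. The normalized densities converge in $L^1$. ∎

*Proof of Theorem 1.* Differentiating under the integral gives
$$\nabla\log\mathcal L(\beta)=E_\beta\sum_ix_i(y_i-\lambda_i)=U(\beta)+E_\beta\int\bar x\,dM .\tag{9}$$
Project all vectors on an arbitrary unit vector. For $t\in I_j$ with $j\ge1$,
$$S(t)\,|\bar x(t)-g_j|\le2x_{\max}(S_{j-1}-S_j).$$
The same bound holds at $t=0$ with $j=1$. Therefore
$$\mathrm{TV}(g)\le2x_{\max}\gamma,\qquad\Big|\int(\bar x-g)\,dM\Big|\le2x_{\max}(\bar n\gamma+\Gamma).$$
By Lemma 1, $\sum_j|d_jR_j|\le4x_{\max}\bar n\gamma+2x_{\max}\Gamma$. Take expectations in (5), using $E_\beta\,\partial_gL=0$ and $E_\beta\Gamma\le4\bar n\gamma$. The errors add up to $22x_{\max}\bar n\gamma$. ∎

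*Proof of Theorem 2.* We fix a data sequence on which the uniform laws of large numbers used below hold. Let $E$ denote expectation under the full posterior.

*Step 1: tightness.* Put $\psi_i=\log\lambda_i$. Rescale $(\alpha,\beta)$ by a common factor in the integral of (1), and differentiate at factor one. This gives
$$E\sum_i\psi_i(\lambda_i-y_i)=D+cJ+1+P+E\{\beta^\top\nabla\log\pi(\beta)\}\le CN .$$
Each summand on the left is at least $y_i|\psi_i|-1$. Hence $E\sum_iy_i|\psi_i|\le CN$.

Group the subjects into disjoint pairs $(i,i+1)$. If both die and $t_i<t_{i+1}$, monotonicity of $\alpha$ gives
$$\{(x_{i+1}-x_i)^\top\beta\}_+\le|\psi_i|+|\psi_{i+1}| .$$
This event has positive probability given almost any two covariate values, and $\Sigma$ is nonsingular. By the law of large numbers, uniformly over the direction of $\beta$, the left sides sum to at least $N|\beta|/C$. Thus
$$E|\beta|\le C,\qquad E\sum_iy_i|\alpha(t_i)|\le CN .$$
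For $0<t<\tau$, a positive fraction of the deaths lies on each side of $t$. Since $\alpha$ is monotone, $\alpha(t)$ is tight.

Along a subsequence, and after a Skorokhod representation, posterior draws $(\beta_N,\Lambda_N)$ converge almost surely to some $(\beta,\Lambda)$. The convergence of $\Lambda_N$ holds at continuity points of $\Lambda$. The limit $\Lambda$ is positive and nondecreasing, and Fatou's lemma gives $\int|\log\Lambda|\,dH<\infty$.

*Step 2: the limit solves (2) and (3).* We first check that $\bar n(1+\gamma)=o(N)$, uniformly for bounded $\beta$. If $r=0$, then $\gamma=O(1)$ and $\bar n=o(N)$. If $r>0$, then $\bar n$ is bounded, and the partitions below any fixed $t<\tau$ contribute $O(1)$ to $\gamma$. The others contribute at most a constant times the number of observations in $[s_{j-1},s_j)$ for those $j$. This is an arbitrarily small fraction of $N$ when $t$ is close to $\tau$.

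By Lemma 2, $\Gamma/N$ and $Z(g)/N$ therefore tend to zero in posterior probability whenever $g$ is the indicator of an interval of indices. Passing to a further subsequence, we may assume almost sure convergence for all intervals determined by rational times.

For the indicator $g$ of an index interval $\mathcal B\subset\{1,\dots,J\}$ we have $V_j\ge0$, so
$$\sum_{j\in\mathcal B}B_j\le\sum_{j\in\mathcal B}(n_j+c)+o(N).\tag{10}$$
On compact subintervals of $(0,\tau)$, (10) bounds the increments of $\Lambda$ by a constant times those of $H$. So $\Lambda$ is continuous and the convergence is locally uniform. Applied to the partitions beyond $t$, (10) gives
$$\limsup_N\frac1N\sum_iw_i\{\Lambda_N(t_i)-\Lambda_N(t_i\wedge t)\}\le(1+\rho)\{H(\tau)-H(t)\}.\tag{11}$$

Now let $s_k$ be the last knot before $t$, and let $g$ be the indicator of $\{0,\dots,k\}$. Then
$$Z(g)=\sum_{j\le k}n_j-\sum_iw_i\Lambda_N(t_i\wedge s_k)-c\sum_{j>k}\frac{\Lambda_N(s_k)}{\Lambda_N(s_j)}+O(\Gamma).$$
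The counting measure of the knots, divided by $N$, tends to $r\,dH$. Dividing the display by $N$ and using bounded convergence gives (2).

Finally, integration by parts in $\beta$ gives
$$E\Big|\sum_ix_i(y_i-\lambda_i)+\nabla\log\pi\Big|^2=E\sum_i|x_i|^2\lambda_i+O(1)=O(N).$$
Together with the tail bound (11), this gives (3). Here $\Lambda(\tau)$ means $\Lambda(\tau-)$.

*Step 3: uniqueness.* For any solution, put $Q(t)=\int_t^\tau dH/\Lambda$ and $q(t)=\sigma(t,\beta)+\rho Q(t)$. Equation (2) gives $\Lambda(0+)=0$ and
$$(1+\rho)\,dH=q\,d\Lambda,\qquad\Lambda q\le H .\tag{12}$$
Also $q(t)\ge\{H(\tau)-H(t)\}/C$. Thus $\log q\in L^1(H)$, and the quantity
$$\mathcal F=-(1+\rho)\int\log q\,dH-\rho\int\log\Lambda\,dH+\beta^\top\mathbb E(xY)-\mathbb E\{e^{x^\top\beta}\Lambda(T)\}$$
is finite.

Let $(\beta',\Lambda')$ be a second solution, and put $v=\log(d\Lambda'/d\Lambda)=\log(q/q')$. Jensen's inequality gives $\log(\Lambda'/\Lambda)(t)\ge\Lambda(t)^{-1}\int_0^tv\,d\Lambda$. Hence $\rho\int\log(\Lambda'/\Lambda)\,dH\ge\rho\int vQ\,d\Lambda$. Write $m(t,x)=v(t)+x^\top(\beta'-\beta)$. Using (12) and (3),
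$$\mathcal F'-\mathcal F\le-\mathbb E\Big\{e^{x^\top\beta}\int_0^T(e^m-1-m)\,d\Lambda\Big\}\le0 .$$
By symmetry $\mathcal F'=\mathcal F$, so $m=0$ almost everywhere on $\{t\le T\}$. Therefore $x^\top(\beta'-\beta)$ is almost surely constant on $\{T\ge t\}$ for arbitrarily small $t$. It follows that $\beta'=\beta$, and then $v=0$. Steps 1–3 prove existence, uniqueness and concentration.

*Step 4: the four assertions.* The first holds because $dH=\sigma(t,\beta_*)\,d\Lambda_*$ and $\mathbb E\{Y-e^{x^\top\beta_*}\Lambda_*(T)\mid x\}=0$.

For the second, (12) gives $\Lambda_\rho\le CH$ near zero, so $Q(0+)=\infty$. Then $\Lambda_\rho\le H/(\rho Q)=o(H)$, while $H\le C\Lambda_*$.

For the third, $e(t,\beta)$ is the mean of $x$ under weights proportional to $\exp\{x^\top\beta-\Lambda_*(t)e^{x^\top\beta_*}\}$. The derivative of $\beta_*^\top e(t,\beta)$ with respect to $\Lambda_*(t)$ is minus the covariance of $x^\top\beta_*$ and $e^{x^\top\beta_*}$ under these weights. So $\beta_*^\top e(t,\beta)$ is strictly decreasing in $t$. Let
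$$u(\beta)=\mathbb E(xY)-\int e(t,\beta)\,dH(t).$$
This is the gradient of a concave function, and $u(\beta_*)=0$. Integrating $e(t,\beta_\rho)$ against the identity in (12) and using (3) gives
$$u(\beta_\rho)=\rho\int\Big\{e(t,\beta_\rho)-\frac1{\Lambda_\rho(t)}\int_0^te(\cdot,\beta_\rho)\,d\Lambda_\rho\Big\}\,dH(t).$$
Hence $\beta_*^\top u(\beta_\rho)<0$, which proves both claims.

For the fourth, let $f$ be the density of $F_\rho$ and put $a=1/(1+\rho)$. It satisfies $(zf)'=a(1-z)f$ and $-f'=a(1+\rho/z)f$. Integrating these,
$$F_\rho(z)-\int_0^zyf(y)\,dy=\frac{zf(z)}a=z\{1-F_\rho(z)\}+\rho z\int_z^\infty\frac{f(y)}y\,dy .$$
Since $F_\rho^{-1}\{F(T)\}$ has density $f$, this is (2) at $\beta=0$ with $z=F_\rho^{-1}\{F(t)\}$. Equation (3) holds because $f$ has mean one and $x$ is independent of $T$. ∎

*Proof of Theorem 3.* All estimates are uniform over $|\beta-\beta_*|\le K/\sqrt N$.

*Step 1: the data.* Under (C2), $e$ is Lipschitz and $H$ has a positive Lipschitz density on $[0,\tau]$. Also $S(\tau)\ge N/C$ with probability tending to one, so $\gamma=O_P(1)$. The classes $Y\mathbb I(T\le t)$ and $(1,x)e^{x^\top\beta}\mathbb I(T\ge t)$ are Donsker, and the mesh of the partition tends to zero. Asymptotic equicontinuity therefore gives
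$$\delta:=\max_j(|I_j|+\gamma_j)=O_P(1/J)+o_P(N^{-1/2}),$$
$$\zeta:=\max_j\sup_{t\in I_j}\big|\mathcal N[s_{j-1},t]-n_j\theta(t)\big|=O_P(N\delta^2)+o_P(\sqrt N)=o_P(\sqrt N).$$
It also shows that $\sqrt N(\bar x-e)$ is bounded in probability and asymptotically equicontinuous on $[0,\tau]$.

The exponential representation of uniform order statistics and the strong law give $s_j\le K_Nj/J$ for all $j\ge1$, with $K_N=O_P(1)$.

Put $\mathcal R=A+\bar n\sum_jp_j+\Gamma+\bar n$. By Lemma 2, $E_\beta\mathcal R=O_P(J\sqrt{\bar n}+\bar n\log N)$. Since $\bar n\le3N/J$, the assumption on $J$ gives
$$(\delta+1/J)\,E_\beta\mathcal R=o_P(\sqrt N).\tag{13}$$

Take $g_0=e(0)$ and $g_j=e(s_j)$, working one coordinate at a time. By (5) and (9),
$$\nabla\log\mathcal L-U=E_\beta\Big\{\int(\bar x-e)\,dM+\int(e-g)\,dM-\sum_jd_jR_j+c\sum_j(V_j-g_j)\Big\}.$$
We treat the four terms in order.

*Step 2: the first term.* Apply Lemma 2(b) to the indicator of $\{0,\dots,j\}$. Uniformly in $j$,
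$$E_\beta|M(I_0\cup\dots\cup I_j)|=O_P(\sqrt N+\bar n+cJ)=o_P(N).$$
Both parts of $M$ are monotone. Using a fixed, arbitrarily fine grid of knots, we obtain
$$E_\beta\sup_t|M[0,t]|=o_P(N).\tag{14}$$
For any $\eta>0$, with high probability $\sqrt N(\bar x-e)$ is uniformly within $\eta$ of a bounded step function with a fixed number of steps. By (14), the step function contributes $o_P(\sqrt N)$ to the first term. The approximation error contributes at most $2\eta D/\sqrt N$. So the first term is $o_P(\sqrt N)$.

*Step 3: the second term.* On $I_j$ we have $|e-g|\le C\delta$ and
$$dM=(d\mathcal N-n_j\,d\theta)+(n_j-B_j)\,d\theta+B_j(d\theta-d\Lambda/h_j)-(S-S_j)\,d\Lambda .$$
Integrating by parts, the first pieces contribute at most $C\zeta$ in total. The other three have total variation norms at most $|n_j-B_j|$, $2p_jB_j$ and $\gamma_jB_j$. Since $p_jB_j\le\bar np_j+|n_j-B_j|$, the second term is bounded by $C(\zeta+\delta\mathcal R)$. Its expectation is $o_P(\sqrt N)$ by (13).

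*Step 4: the third term.* Since $|\int_{I_j}(\theta-1/2)\,d\mathcal N|\le\zeta$ and $|\mu_j-1/2|\le p_j$,
$$|R_j|\le\zeta+\bar np_j+1+\delta(\bar n+A).$$
As $\sum_j|d_j|\le\mathrm{TV}(g)\le C$, it remains to bound $\bar n\sum_j|d_j|p_j$. We split this sum in two.

For the indices with $j\bar n\le6A$, Lemma 1 bounds $\sum|d_j|$ by the variation of $e$ up to the last such knot. Their contribution is at most $CK_NA/J$.

For the other indices,
$$j\bar n\le3\sum_{k\le j}n_k\le3S_0\Lambda_j+3A$$
implies $j\bar n\le6S_0\Lambda_j$. Hence $j\bar np_j\le6S_0h_j\le CB_j$. Moreover $|d_j|=p_j|g_j-V_{j-1}|\le CK_Np_j\,j/J$. Their contribution is at most $CK_N\sum_jp_jB_j/J\le CK_N\mathcal R/J$.

By (13), the third term has expectation $o_P(\sqrt N)$.

*Step 5: the fourth term.* We have
$$\Lambda(t)=\int_{[0,t]}\frac{d\mathcal N}S-\int_{[0,t]}\frac{dM}S .$$
The first integral is Breslow's estimator, which tends uniformly to $\Lambda_*$. The second is at most $2\sup_t|M[0,t]|/S(\tau)$, which is negligible by (14). Since $e$ is Lipschitz, $V_j-\bar e(s_j)\to0$ in posterior probability, uniformly over knots bounded away from zero. The $V_j$ are bounded, and the empirical law of the knots tends to $H/H(\tau)$. Thus $J^{-1}E_\beta\sum_j(V_j-g_j)\to b$, which proves (4).

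*Step 6: consequences.* The standard expansion of the partial likelihood score (Andersen and Gill, 1982) is
$$N^{-1/2}U(\beta)=\mathcal I\sqrt N(\hat\beta-\beta)+o_P(1),\qquad\sqrt N(\hat\beta-\beta_*)=O_P(1).$$
For finite $\kappa$, integrate (4) and apply Lemma 3 with $W_N=\mathcal I\sqrt N(\hat\beta-\beta_*)+\kappa b$.

If $cJ/\sqrt N\to\infty$ and $b\ne0$, the derivative of $f_N$ in the direction $b$ tends to $+\infty$ uniformly on bounded sets. Translating a ball by $b$ then multiplies its posterior mass by a diverging factor, so that mass tends to zero.

Finally, under the last hypothesis of the theorem, $\beta_*^\top e(t)$ is strictly decreasing, as shown in the proof of Theorem 2. Therefore $\beta_*^\top b>0$. ∎

*Proof of Theorem 4.* Centering the covariates does not change $\mathcal L$, so assume $\mathbb Ex=0$. The posterior given $\beta=0$ depends only on the times, which are independent of the covariates. For $\beta=z/\sqrt N$,
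$$\frac{\mathcal L(\beta)}{\mathcal L(0)}=E_0e^{\Psi},\qquad\Psi=\sum_i\big\{x_i^\top\beta-\Lambda(t_i)(e^{x_i^\top\beta}-1)\big\}.$$
Below, probabilities and expectations refer to the joint law of the data and a draw from this posterior.

Here $\bar n$ is bounded and $S_k\ge J-k+1$. By Lemma 2(a),
$$\Lambda_j\le\sum_{k\le j}\frac{G_k}{J-k+1}.\tag{15}$$
After reversing the indices, the map on the right is the adjoint of the Cesàro averaging operator. Its norm on $\ell^p$ is at most $p$ for every $p\ge1$ (Hardy et al., 1952, Chapter IX). In particular, $E_0\sum_i\Lambda(t_i)^4=O(N)$. Theorem 2 without covariates then gives
$$\frac1N\sum_i\{\Lambda(t_i)-\Lambda_\rho(t_i)\}^2\to0\quad\text{in probability.}$$

Put $W_N=N^{-1/2}\sum_ix_i\{1-\Lambda_\rho(t_i)\}$. The gamma variable $\Lambda_\rho(T)$ has mean $1$ and variance $1+\rho$, so $W_N$ has the stated limit. Expand $\Psi$ to second order and compute variances conditionally on the times and on $\Lambda$. This gives
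$$\Psi=z^\top W_N-z^\top\Sigma z/2+o_P(1).\tag{16}$$

It remains to pass (16) through $E_0$. Let $\varphi(a)=\min(a^2,|a|)$. We have $\Psi\le\sum_ix_i^\top\beta\,\{1-\Lambda(t_i)\}$, and the covariates are bounded and centered. Averaging $e^{2\Psi}$ over the covariates therefore gives at most
$$C\exp\Big[C\sum_i\varphi\{\Lambda(t_i)/\sqrt N\}\Big].$$
Split the $G_k$ in (15) according to whether they exceed $\sqrt N$. Apply the $\ell^1$ bound to the large ones and the $\ell^2$ bound to the small ones. The sum in the exponent is then at most $C\sum_k\varphi(G_k/\sqrt N)$. By independence,
$$\mathbb E\,e^{2\Psi}\le C\Big[\mathbb E\,e^{C\varphi(G_0/\sqrt N)}\Big]^{J+1}=C\{1+O(1/N)\}^{J+1}=O(1).$$
So $e^\Psi$ is uniformly integrable. Since $W_N$ is tight and depends only on the data, (16) yields
$$\log E_0e^\Psi=z^\top W_N-z^\top\Sigma z/2+o_P(1).$$
Lemma 3 gives the normal approximation, and the coverage formula follows from the limit law of $W_N$. ∎
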